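\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qfunc}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mhat}{\hat{m}}
\newcommand{\chihat}{\hat{\chi}}
\newcommand{\xh}{\hat{\vm{x}}}
\newcommand{\sh}{\hat{\vm{s}}}
\newcommand{\sbar}{\bar{\vm{s}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Volume Proof of the Replica Formulas for LASSO with
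$T$-Orthogonal and Rotationally Invariant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehkaper\"a, Kabashima and Chatterjee used the replica method to derive the
large system mean square error of LASSO when the sensing matrix is a
concatenation of $T$ independent Haar matrices and the sparsity varies from
block to block. Their formula is proved here without the replica symmetric
ansatz, for all sparsity patterns and all positive noise levels and
regularization parameters. The same argument gives their formula for
rotationally invariant matrices. The proof rests on one volume computation,
which shows that an event that is rare for Gaussian vectors is also rare, up
to a polynomial factor, for two linear combinations of the reconstruction
error and the subgradient. The fixed point equations then follow from the law
of large numbers, and they are shown to have exactly one positive solution.
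No message passing algorithm, state evolution theorem or restricted eigenvalue
bound is needed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} a sparse vector $\vm{x}^{0}\in\R^{N}$ be measured through
a matrix $\vm{A}\in\R^{M\times N}$, $M\le N$, so that the data are
\begin{equation}
 \vm{y}=\vm{A}\vm{x}^{0}+\sigma\vm{w},
\end{equation}
with $\vm{w}$ standard Gaussian. The LASSO \cite{Tibshirani} estimates it by
\begin{equation}
 \xh\in\argmin_{\vm{x}\in\R^{N}}
 \Big\{\frac{1}{2\lambda}\|\vm{y}-\vm{A}\vm{x}\|^{2}+\|\vm{x}\|_{1}\Big\}.
 \label{eq:lasso}
\end{equation}
The parameters $\sigma,\lambda>0$ are fixed throughout. The main result of
Vehkaper\"a, Kabashima and Chatterjee \cite[Proposition~1]{VKC} expresses the
limiting mean square error (MSE) of \eqref{eq:lasso} for $T$-orthogonal
matrices through $2T$ coupled equations. A companion result
\cite[Proposition~2]{VKC} treats rotationally invariant matrices. Both were
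derived with the replica trick under the replica symmetric (RS) ansatz. The
purpose of this paper is to give a direct and elementary proof.

\subsection{Brief Literature Review}

Replica predictions for LASSO were obtained for matrices with independent
entries in \cite{RFG} and for a class of invariant matrices in \cite{Tulino}.
The analysis of \cite{VKC} was carried over to further orthogonal
constructions in \cite{Wen}. For Gaussian matrices the predictions have been
proved by approximate message passing \cite{BM} and by Gaussian min-max
comparison \cite{TOH,MM}. The comparison method has also been applied to
row-orthogonal matrices in the limit of small noise \cite{TH}.

\subsection{Related Prior Work}

The closest rigorous results concern rotationally invariant matrices with
compactly supported spectra. They rest on the state evolution theorem for
vector approximate message passing (VAMP) \cite{VAMP}. Gerbelot, Abbara and
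Krzakala \cite{GAK} show that VAMP converges when a large ridge penalty is
added, and remove the ridge by analytic continuation. Li and Sur \cite{LS}
point out that this argument assumes an exchange of limits. They prove a risk
formula, under conditions on the penalty, from a Cauchy property of the
iterates. Tan, Yang and Rush \cite{TYR} cover general convex penalties with
any fixed positive ridge, and prove that the corresponding equations have a
solution. We are not aware of an earlier proof for the $T$-orthogonal ensemble
with $T\ge2$.

Several ideas used below come from elsewhere. Treating the estimate and its
subgradient as one variable, and changing variables in the optimality
condition, is due to Zhou \cite{Zhou}; see also \cite{Tian}. Our volume bound
is a first moment argument of Kac--Rice type. Such arguments were applied to
convex estimation with Gaussian designs by Asgari, Montanari and Saeed
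\cite{AMS}, and heuristically to orthogonal spin models by Parisi and Potters
\cite{PP}. Averaging a determinant through its principal minors is the basic
device of finite free convolution \cite{MSS}. The two vectors that we call
fields have the form of the messages of expectation consistent inference and
VAMP \cite{OW,VAMP}. The correlated Gaussian pairs in our uniqueness proof
resemble those used in \cite{BM} to compare two iterates.

\subsection{Contribution and Summary of Results}

We prove \cite[Proposition~1]{VKC} in full, including blocks that contain no
signal, and show that its equations have a unique positive solution. The case
$T=1$ of the argument proves \cite[Proposition~2]{VKC}, with no assumption of
bounded spectrum. Averaging over a random spectrum is discussed in
Remark~\ref{rem:spectrum}.

The new step is Lemma~\ref{lem:main}, a comparison with independent Gaussian
vectors that holds in finite dimension. The order parameters are read off from
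the point under consideration, in such a way that all exponential factors of
the first moment cancel. There is therefore no rate function to optimize.

\subsection{Notation and Paper Outline}

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or
operator norm. We write $\clip(z)=\max\{-1,\min\{z,1\}\}$, $\Qfunc$ for the
standard Gaussian tail probability, and $\varphi$ for the standard Gaussian
density on $\R^{N}$. The positive constants $c$ and $C$ do not depend on the
dimension and may change from line to line. The dimension is always taken to
be large enough.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:results}
states the results. Section~\ref{sec:sketch} explains the cancellation and
compares the proof with earlier ones. Appendix~\ref{app:analysis} derives the
results from Lemma~\ref{lem:main}, and Appendix~\ref{app:volume} proves that
lemma.

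\section{Problem Formulation and Methods}
\label{sec:form}

The source consists of a fixed number of blocks of equal length. Its entries
are independent, and those of block $t$ have the law
\begin{equation}
 (1-\rho_{t})\,\delta_{0}+\rho_{t}\,\mathcal{N}(0,1),\qquad \rho_{t}\in[0,1].
 \label{eq:prior}
\end{equation}
The average of the $\rho_{t}$ is denoted by $\rho$. Source, noise and matrix
are independent, and $M,N\to\infty$ with $\alpha=M/N$ fixed.

\begin{defn}
\label{def:ens}
The two ensembles of \cite{VKC} are as follows.
\begin{enumerate}
\item In the \emph{$T$-orthogonal setup}, the source has $T$ blocks and
$\vm{A}=[\vm{O}_{1}\ \cdots\ \vm{O}_{T}]$ with independent Haar orthogonal
$M\times M$ matrices $\vm{O}_{t}$.
\item In the \emph{rotationally invariant setup},
$\vm{A}^{\trans}\vm{A}=\vm{O}^{\trans}\vm{D}\vm{O}$, where $\vm{O}$ is Haar and
independent of the diagonal matrix $\vm{D}$, and $\E\tr\vm{D}=N$. The
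eigenvalue distribution of $\vm{A}\vm{A}^{\trans}$ converges weakly, in
probability, to a law $F\ne\delta_{0}$.
\end{enumerate}
\end{defn}

We treat both at once in the common form
\begin{equation}
 \vm{A}=\vm{B}\vm{O},\qquad
 \vm{B}=\vm{D}^{1/2}[\vm{I}_{n}\ \cdots\ \vm{I}_{n}],\qquad
 \vm{O}=\diag(\vm{O}_{1},\dots,\vm{O}_{T}),
 \label{eq:common}
\end{equation}
where $N=Tn$, $\vm{D}=\diag(d_{1},\dots,d_{n})$ and $\vm{w}\in\R^{n}$. The
first setup is $\vm{D}=\vm{I}_{n}$. The second is $T=1$, because
\eqref{eq:lasso} involves $\vm{A}$ and $\vm{w}$ only through
$\vm{A}^{\trans}\vm{A}$ and the conditionally Gaussian vector
$\vm{A}^{\trans}\vm{w}$, whose covariance is $\vm{A}^{\trans}\vm{A}$. In that
case the whole source counts as one block, whose entries have average law
\eqref{eq:prior} with $\rho_{1}$ replaced by $\rho$.

Until the end of Appendix~\ref{app:analysis}, $\vm{D}$ is deterministic,
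$0\le d_{i}\le n^{3}$, and the empirical law of the $d_{i}$ converges weakly to
some $\mu\ne\delta_{0}$. The two setups have $\mu=\delta_{1}$ and
$\mu=(1-\alpha)\delta_{0}+\alpha F$, respectively.

\subsection{Optimality Condition}

Put $\vm{K}=\vm{B}^{\trans}\vm{B}/\lambda$ and
$\vm{h}=\sigma\vm{B}^{\trans}\vm{w}/\lambda$, so that $\|\vm{K}\|\le n^{4}$. On
the graph $\Gamma=\{\gamma=(\vm{x},\vm{s}):\vm{s}\in\partial\|\vm{x}\|_{1}\}$
define the residual
\begin{equation}
 \vm{f}(\gamma)=\vm{O}\vm{s}+\vm{K}\vm{O}(\vm{x}-\vm{x}^{0})-\vm{h}.
 \label{eq:residual}
\end{equation}
The vectors $\vm{O}^{\trans}\vm{f}(\gamma)$ are the subgradients of the LASSO
cost at $\vm{x}$. Hence $\xh$ is a minimizer if and only if
$\vm{f}(\hat\gamma)=\vm{0}$ for some $\hat\gamma=(\xh,\sh)\in\Gamma$. We call
such a $\hat\gamma$ an \emph{optimal pair}. The graph $\Gamma$ is a union of
$3^{N}$ flat faces, one for each support $I$ and choice of signs on $I$. We
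write $\dx\gamma$ for Lebesgue measure in the coordinates
$(\vm{x}_{I},\vm{s}_{I^{c}})$ of each face.

\subsection{Scalar Model and Mean Square Error}

Given positive numbers $\{\mhat_{t},\Lambda_{t},a_{t},b_{t}\}_{t=1}^{T}$, put
\begin{equation}
 \chi_{t}=\frac{1}{\mhat_{t}+\Lambda_{t}},\qquad R_{t}=\chi_{t}\mhat_{t},\qquad
 \ell_{t}=\frac{1}{\Lambda_{t}},\qquad L=\sum_{t}\ell_{t}.
 \label{eq:params}
\end{equation}
Let $X_{t}$ have the law \eqref{eq:prior}, let $d\sim\mu$, and let
$U_{t},V'_{t},W$ be standard Gaussian, all independent. The subgradient and the
error are modeled before and after the rotation $\vm{O}$ by
\begin{align}
 S_{t}&=\clip(\mhat_{t}X_{t}+a_{t}U_{t}),&
 E_{t}&=(a_{t}U_{t}-S_{t})/\mhat_{t},
 \label{eq:source}\\
 S'&=\frac{\sigma\sqrt{d}\,W-d\sum_{l}\ell_{l}b_{l}V'_{l}}{\lambda+dL},&
 E'_{t}&=\ell_{t}(S'+b_{t}V'_{t}).
 \label{eq:meas}
\end{align}
These variables obey the scalar optimality conditions
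\begin{equation}
 S_{t}\in\partial|X_{t}+E_{t}|,\qquad
 \lambda S'+d\sum_{l}E'_{l}=\sigma\sqrt{d}\,W.
 \label{eq:scalarKKT}
\end{equation}
We shall show that the MSE of block $t$ tends to $\E[E_{t}^{2}]$, where the
parameters solve
\begin{align}
 R_{t}&=\Prob(|S_{t}|=1)=\E\Big[\frac{d\ell_{t}}{\lambda+dL}\Big],
 \label{eq:fp1}\\
 \chi_{t}^{2}(a_{t}^{2}+b_{t}^{2})&=\E[E_{t}^{2}]=\E[(E'_{t})^{2}],
 \qquad t=1,\dots,T.
 \label{eq:fp2}
\end{align}
The equations of \cite{VKC} result from writing $\chihat_{t}=a_{t}^{2}$ and
eliminating $b_{t}$.

\section{Results for LASSO Reconstruction}
\label{sec:results}

We use the notation of \cite{VKC}. Let
$r(h)=\sqrt{h/(2\pi)}\,e^{-1/(2h)}-(1+h)\Qfunc(h^{-1/2})$ and
\begin{align}
 m_{t}&=2\rho_{t}\Qfunc\big((\chihat_{t}+\mhat_{t}^{2})^{-1/2}\big),
 \label{eq:m}\\
 Q_{t}&=-\frac{2}{\mhat_{t}^{2}}
 \big[(1-\rho_{t})r(\chihat_{t})+\rho_{t}r(\chihat_{t}+\mhat_{t}^{2})\big],
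 \label{eq:Q}\\
 \chi_{t}&=\frac{2}{\mhat_{t}}\big[(1-\rho_{t})\Qfunc(\chihat_{t}^{-1/2})
 +\rho_{t}\Qfunc\big((\chihat_{t}+\mhat_{t}^{2})^{-1/2}\big)\big],
 \label{eq:chi}
\end{align}
together with $R_{t}=\chi_{t}\mhat_{t}$ and $\mse_{t}=\rho_{t}-2m_{t}+Q_{t}$.
The first result is the main proposition of \cite{VKC} with the RS ansatz
removed.

\begin{prop}
\label{prop:T}
In the $T$-orthogonal setup, put
$\mhat_{t}=(\lambda+\sum_{k\ne t}\Lambda_{k}^{-1})^{-1}$ and
\begin{equation}
 \Delta_{s,t}=\frac{R_{s}R_{t}\Lambda_{s}\Lambda_{t}}{(1-2R_{s})(1-2R_{t})}
 \Big(1+\sum_{k}\frac{R_{k}^{2}}{1-2R_{k}}\Big)^{-1}
 -\frac{\Lambda_{t}^{2}}{1-2R_{t}}\delta_{st},
 \label{eq:Delta}
\end{equation}
extended by continuity when some $R_{k}=1/2$. The equations
\begin{equation}
 \Lambda_{t}=\Big(\frac{1}{R_{t}}-1\Big)\mhat_{t},\qquad
 \chihat_{t}=\frac{\mse_{t}\Lambda_{t}^{2}}{(1-R_{t})^{2}}
 +\sum_{s}\Delta_{s,t}(\mse_{s}-\sigma^{2}R_{s}^{2})
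 \label{eq:Teq}
\end{equation}
have exactly one positive solution $\{\Lambda_{t},\chihat_{t}\}$. At this
solution, for every $t$,
\begin{equation}
 \E\max_{\xh}\big|M^{-1}\|\xh_{t}-\vm{x}^{0}_{t}\|^{2}-\mse_{t}\big|\to0,
\end{equation}
where the maximum is over all minimizers in \eqref{eq:lasso}. In particular,
the MSE of the whole vector tends to $T^{-1}\sum_{t}\mse_{t}$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:analysis}.
\end{proof}

The second result uses the Stieltjes transform
$G(z)=\int(x-z)^{-1}\dx F(x)$. Formulas \eqref{eq:m}--\eqref{eq:chi} are now
read without the block index.

\begin{prop}
\label{prop:rot}
In the rotationally invariant setup, let $G$ and $G'$ be evaluated at
$-\lambda\Lambda$, and put $\mhat=\chi^{-1}-\Lambda$ and
$\Lambda'=-[(1-\alpha)\Lambda^{-2}+\alpha\lambda^{2}G']^{-1}$. Equation
\eqref{eq:chi} and
\begin{equation}
 \Lambda=\frac{1-\alpha(1-\lambda\Lambda G)}{\chi},\qquad
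 \chihat=\mse\Big(\frac{1}{\chi^{2}}+\Lambda'\Big)
 -\alpha\sigma^{2}(G-\lambda\Lambda G')\Lambda'
 \label{eq:Req}
\end{equation}
have exactly one positive solution $(\chi,\chihat,\Lambda)$. At this solution,
\begin{equation}
 \E\Big[\max_{\xh}\big|N^{-1}\|\xh-\vm{x}^{0}\|^{2}-\mse\big|
 \,\Big|\,\vm{D}\Big]\to0\quad\text{in probability.}
 \label{eq:Rconv}
\end{equation}
\end{prop}

\begin{proof}
See Appendix~\ref{app:analysis}.
\end{proof}

\begin{remark}
\label{rem:spectrum}
By \eqref{eq:Rconv}, the normalized squared error converges in probability.
The expectation in \eqref{eq:Rconv} may also be taken over $\vm{D}$ if the
eigenvalue distribution lies outside each fixed neighborhood of $F$ with
probability $o(1/N)$. This covers the three special cases in
\cite[Definition~2]{VKC}: the row-orthogonal and geometric spectra are
deterministic, and for Gaussian matrices the probability is exponentially
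small \cite{GZ}. For spectra that concentrate more slowly we claim only
\eqref{eq:Rconv}. The distinction does not arise in Proposition~\ref{prop:T}.
\end{remark}

\section{A Sketch of the Proof and Comparison to Existing Proofs}
\label{sec:sketch}

\subsection{Sketch of the Volume Computation}

This subsection is an informal guide to the appendices, and it ignores
polynomial factors. Take $T=1$ and a point of $\Gamma$ with error
$\vm{e}=\vm{x}-\vm{x}^{0}$ and $k$ non-zero entries. Define the \emph{fields}
\[
 \vm{u}=(\vm{s}+\mhat\vm{e})/a,\qquad \vm{v}=(\Lambda\vm{e}-\vm{s})/b .
\]
The four parameters are fixed by four conditions:
$R=k/n$, $\vm{u}\cdot\vm{v}=0$ and $\|\vm{u}\|^{2}=\|\vm{v}\|^{2}=n$. The pair
$(\vm{u}',\vm{v}')=(\vm{O}\vm{u},\vm{O}\vm{v})$ is then comparable to two
independent Gaussian vectors. Since $\|\vm{u}'\|=\|\vm{u}\|$, their density is
$\varphi(\vm{u})\varphi(\vm{v}')$.

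The expected number of zeros of $\vm{f}$ is the integral of this density
against three factors:
\begin{enumerate}
\item the mean Jacobian of $\vm{f}$, at most
$\det(\vm{K}+\Lambda\vm{I})\Lambda^{k-n}/\binom{n}{k}$;
\item the factor $[\det(\vm{K}+\Lambda\vm{I})(\chi a)^{n}]^{-1}$, from solving
$\vm{f}=\vm{0}$ for $\vm{u}'$;
\item the factor $a^{n}\mhat^{-k}$, from using $\vm{u}$ as the coordinate on
$\Gamma$.
\end{enumerate}
Their product is $[\binom{n}{k}R^{k}(1-R)^{n-k}]^{-1}$, which is at most $n+1$
because $R=k/n$. What remains is the standard Gaussian measure in
$(\vm{u},\vm{v}')$. These two vectors thus obey the Gaussian law of large
numbers, which gives \eqref{eq:source} and \eqref{eq:meas}. The four conditions
that fixed the parameters turn into \eqref{eq:fp1} and \eqref{eq:fp2}.

\subsection{Comparison to Existing Proofs}

The route of \cite{GAK,LS,TYR} starts from a solution of the fixed point
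equations, whose existence has to be assumed or proved separately. It applies
the state evolution theorem, itself proved by induction over the iterations
with a conditioned Haar matrix. It then shows that the iterates approach the
minimizer. This last step uses curvature, which the LASSO cost lacks when
$M<N$, so the unperturbed problem calls for a further argument.

Here a single integral replaces these steps. It applies directly to any
minimizer, and a solution of the equations is produced by the limit itself.
Several Haar blocks only put a product over $t$ in front of the three factors.
On the other hand, the cited works treat general convex penalties, while we
consider only the $\ell_{1}$-norm.

\section{Conclusions}

The replica formulas of \cite{VKC} for LASSO have been proved by a change of
variables, an expansion in principal minors and the law of large numbers.
Convexity enters through the monotonicity of subgradients, both in the volume
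bound and in the uniqueness of the fixed point. The argument therefore says
nothing about the non-convex ``zero-norm'' extension that is also discussed in
\cite{VKC}.

\appendices

\section{Analysis of Both Setups}
\label{app:analysis}

\subsection{Comparison with Gaussian Vectors}

We first make the choice of parameters precise. They are rounded to a grid, so
that there are only polynomially many choices. Two coordinates in each block
are shifted slightly, so that error and subgradient are linearly independent.

\begin{defn}
A \emph{label} $\theta$ specifies, for each block $t$, integers
$k_{t}\in\{0,\dots,n\}$ and $\iota_{t}\in\{0,1,2\}$, and positive integer
multiples $\chi_{t}\le3n^{2}$ and $a_{t},b_{t}\le n^{C_{0}}$ of $n^{-C_{0}}$.
The constant $C_{0}$ is fixed in Appendix~\ref{app:labels}. Put
\[
 j_{t}=\max\{k_{t}-2,0\},\qquad R_{t}=\frac{j_{t}+1}{n},\qquad
 \mhat_{t}=\frac{R_{t}}{\chi_{t}},\qquad \Lambda_{t}=\frac{1-R_{t}}{\chi_{t}},
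\]
in agreement with \eqref{eq:params}. With $\vm{i}_{1},\vm{i}_{2}$ the first two
coordinate vectors of $\R^{n}$, define for $\gamma=(\vm{x},\vm{s})\in\Gamma$
\begin{align}
 \vm{e}_{t}&=\vm{x}_{t}-\vm{x}^{0}_{t}+\iota_{t}n^{-15}\vm{i}_{1},&
 \sbar_{t}&=\vm{s}_{t}+\iota_{t}n^{-15}\vm{i}_{2},\nonumber\\
 \vm{u}_{t}&=(\sbar_{t}+\mhat_{t}\vm{e}_{t})/a_{t},&
 \vm{v}_{t}&=(\Lambda_{t}\vm{e}_{t}-\sbar_{t})/b_{t}.
 \label{eq:fields}
\end{align}
The label \emph{fits} $\gamma$ if, for each $t$, the vector $\vm{x}_{t}$ has
$k_{t}$ non-zero entries and the Gram matrix of $(\vm{u}_{t},\vm{v}_{t})$
differs from $n\vm{I}_{2}$ by at most one in each entry.
\end{defn}

Writing $\kappa_{t}=(1-R_{t})a_{t}$ and $\nu_{t}=R_{t}b_{t}$, the inverse of
\eqref{eq:fields} is
\begin{equation}
 \vm{e}_{t}=\chi_{t}(a_{t}\vm{u}_{t}+b_{t}\vm{v}_{t}),\qquad
 \sbar_{t}=\kappa_{t}\vm{u}_{t}-\nu_{t}\vm{v}_{t}.
 \label{eq:inverse}
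\end{equation}
A prime on a vector denotes multiplication by $\vm{O}$. The shifted residual is
$\bar{\vm{f}}=\sbar'+\vm{K}\vm{e}'-\vm{h}$.

\begin{lemma}
\label{lem:main}
Fix $\vm{x}^{0}$, $\vm{w}$, $\vm{D}$ and a Borel set $\G\subset\R^{2N}$ whose
complement has standard Gaussian measure $p$. With probability at least
$1-n^{C}p$ over $\vm{O}$, the following holds. Every optimal pair with
$\|\xh-\vm{x}^{0}\|\le n^{2}$ and $\min_{t}\|\sh_{t}\|\ge2$ is within distance
one of a point $\gamma\in\Gamma$ that has a fitting label with
\[
 \|\bar{\vm{f}}\|\le1\qquad\text{and}\qquad \dist((\vm{u},\vm{v}'),\G)\le1 .
\]
The constant $C$ and the required size of $n$ depend only on $T$ and $\lambda$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:volume}.
\end{proof}

\subsection{Typical Outcomes}

We now construct events $\Omega_{n}$ with
$\Prob(\Omega_{n}^{c})\le e^{-c\sqrt n}$ by imposing three requirements.

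First, we require $\|\vm{x}^{0}\|_{1}\le N$ and
$|\|\vm{w}\|^{2}/n-1|\le n^{-1/4}$, which Chernoff bounds allow. Comparing the
costs of $\xh$ and $\vm{x}^{0}$ gives, for every outcome,
\begin{equation}
 \|\xh-\vm{x}^{0}\|\le\|\xh-\vm{x}^{0}\|_{1}
 \le2\|\vm{x}^{0}\|_{1}+\frac{\sigma^{2}\|\vm{w}\|^{2}}{2\lambda}.
 \label{eq:l1}
\end{equation}
On $\Omega_{n}$ the right side is at most $Cn$.

Second, we require $\|\sh_{t}\|\ge\eta\sqrt n$ for all optimal pairs and all
$t$, where $\eta$ is a small constant. To bound the probability of failure,
choose $\beta>0$ such that at least $\beta n$ rows have $d_{i}\ge\beta$, and
let $T\eta^{2}\le\beta/2$. Since
$\lambda\vm{O}_{t}\sh_{t}=\vm{D}^{1/2}(\vm{y}-\vm{A}\xh)$, all $\sh_{t}$ have
the same norm. If this norm is below $\eta\sqrt n$, then $\xh$ has at most
$\beta n/2$ non-zero entries. Moreover, on the chosen rows, $\vm{y}$ is within
$\lambda\eta\sqrt{n/\beta}$ of the span of the corresponding columns of
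$\vm{A}$. Fix $\vm{A}$, $\vm{x}^{0}$ and the support, and project onto
$\lceil\beta n/2\rceil$ directions orthogonal to this span. A Gaussian vector
with covariance $\sigma^{2}\vm{I}$ in that dimension must then fall in a ball
of radius $C\eta\sqrt n$, which has probability at most $(C\eta)^{\beta n/2}$.
For small $\eta$, the sum over the at most $2^{N}$ supports is below $e^{-n}$.

Third, we require the conclusion of Lemma~\ref{lem:main} for the following set.
Let $\G$ consist of the pairs $(\vm{g},\vm{z})\in\R^{N}\times\R^{N}$ for which
the empirical laws, over $i=1,\dots,n$, of
\[
 (x^{0}_{ti},g_{ti})\quad(t=1,\dots,T)\qquad\text{and}\qquad
 (d_{i},w_{i},z_{1i},\dots,z_{Ti})
\]
are within bounded Lipschitz distance $\eta_{n}$ of the laws of $(X_{t},U_{t})$
and $(d,W,V'_{1},\dots,V'_{T})$, respectively. If $\vm{g},\vm{z}$ are
independent standard Gaussian vectors, the expected distances tend to zero by
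the law of large numbers. Let $\eta_{n}$ be the largest of them plus
$n^{-1/4}$. Each distance is a function of $n$ independent rows, and changing
one row changes it by at most $2/n$. By the bounded differences inequality
\cite{McD}, it exceeds its mean by $n^{-1/4}$ with probability at most
$e^{-\sqrt n/2}$. Thus the mean of $p$ over $\vm{x}^{0}$ and $\vm{w}$ is at most
$(T+1)e^{-\sqrt n/2}$, which absorbs the factor $n^{C}$.

\subsection{Fixed Point Conditions}

\begin{lemma}
\label{lem:limit}
Take any outcomes in $\Omega_{n}$, along any sequence $n\to\infty$, and any
minimizers $\xh$. There are a subsequence and a positive solution of
\eqref{eq:fp1}--\eqref{eq:fp2} such that
$\|\xh_{t}-\vm{x}^{0}_{t}\|^{2}/n\to\E[E_{t}^{2}]$ for all $t$.
\end{lemma}

\begin{proof}
Take the points $\gamma$ and the labels given by Lemma~\ref{lem:main}. Moving a
vector by distance one moves its empirical law by at most $n^{-1/2}$. Hence, in
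the sense of empirical laws,
\begin{equation}
 (\vm{x}^{0}_{t},\vm{u}_{t})\Rightarrow(X_{t},U_{t}),\qquad
 (\vm{d},\vm{w},\vm{v}'_{1},\dots,\vm{v}'_{T})\Rightarrow
 (d,W,V'_{1},\dots,V'_{T}).
 \label{eq:emp}
\end{equation}
The mean squares of $\vm{u}_{t}$, $\vm{v}'_{t}$ and $\vm{w}$ tend to one, so
their squared entries are uniformly integrable. We also have
$\|\vm{x}\|_{1}+\|\vm{e}\|_{1}\le Cn$ and $cn\le\|\sbar_{t}\|^{2}\le Cn$, and
therefore $c\le\kappa_{t}^{2}+\nu_{t}^{2}\le C$. Since $\gamma\in\Gamma$, for
$i>2$,
\begin{equation}
 s_{ti}=\clip(\mhat_{t}x^{0}_{ti}+a_{t}u_{ti}),\qquad
 \mhat_{t}x_{ti}=\mhat_{t}x^{0}_{ti}+a_{t}u_{ti}-s_{ti}.
 \label{eq:soft}
\end{equation}
Pass to a subsequence on which $R_{t}$, $\chi_{t}$, $\mhat_{t}$, $a_{t}$,
$b_{t}$, $\kappa_{t}$, $\nu_{t}$ and $\tau_{t}=\chi_{t}a_{t}$ converge in
$[0,\infty]$. We use the same symbols for the limits. The first two steps
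concern one block, whose index is omitted.

\emph{Step 1: $R,\mhat>0$ and $\chi,b,\tau<\infty$.}
Suppose first that the block has $\rho>0$. Then $\mhat$ and $a$ cannot both
tend to zero, since \eqref{eq:soft} would give $\|\sbar\|^{2}=o(n)$. If
$\rho=0$, then $\vm{x}^{0}=\vm{0}$, and $a$ cannot tend to zero for the same
reason. In both cases \eqref{eq:emp} gives $cn$ indices with
$\mhat x^{0}_{i}+au_{i}\ge2$, that is, with $x_{i}\ge1/\mhat$. Hence $R>0$, and
the bound on $\|\vm{x}\|_{1}$ gives $\mhat>0$. It follows that $\chi=R/\mhat$
and $b=\nu/R$ are finite. So is $\tau$, because $\|\vm{u}\|_{1}\ge cn$ and
$\tau\|\vm{u}\|_{1}\le\|\vm{e}\|_{1}+\chi b\|\vm{v}\|_{1}\le Cn$.

\emph{Step 2: $\nu>0$, and $\kappa=0$ implies $\tau=0$.}
If $\nu=0$, then $\kappa>0$ and $\sbar\Rightarrow\kappa U$ by
\eqref{eq:inverse}. This is impossible, as the entries of $\sbar$ are bounded.
If $\tau>0$, then $a/\mhat\to\tau/R\in(0,\infty)$ and
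\[
 \kappa=\lim\frac{\sbar\cdot\vm{u}}{n}
 =\E\big[U\clip\big(\mhat(X+\tau U/R)\big)\big],
\]
where $\clip(\infty\cdot z)$ means the sign of $z$. The second factor is a
non-decreasing and non-constant function of $U$, so $\kappa>0$.

\emph{Step 3: all limits are finite and positive.}
The mean square of $\vm{u}'_{t}$ is bounded. Along a further subsequence, the
second limit in \eqref{eq:emp} therefore holds jointly with
$\vm{u}'_{t}\Rightarrow U'_{t}$ for some square integrable $U'_{t}$. Uniform
integrability and the Gram condition give $\E[U'_{t}V'_{t}]=0$. By
\eqref{eq:inverse}, $\vm{e}'_{t}$ and $\sbar'_{t}$ converge jointly to
\[
 E'_{t}=\tau_{t}U'_{t}+\chi_{t}b_{t}V'_{t},\qquad
 S'_{t}=\kappa_{t}U'_{t}-\nu_{t}V'_{t}.
\]
Since $\|\bar{\vm{f}}\|\le1$, we have
$\lambda S'_{t}+d\sum_{l}E'_{l}=\sigma\sqrt d\,W$. In particular $S'_{t}=S'$
does not depend on $t$.

By Step 2, each block $l$ has $\kappa_{l}>0$ or $\tau_{l}=0$. Either way,
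$E'_{l}$ is a linear combination of $S'$ and $V'_{l}$. If some $\kappa_{t}$
were zero, then $S'=-\nu_{t}V'_{t}$, and $\sigma\sqrt d\,W$ would be a function
of $(d,V'_{1},\dots,V'_{T})$. This contradicts the independence of $W$, because
$\sigma>0$ and $\mu\ne\delta_{0}$. Thus every $\kappa_{t}$ is positive and
$\ell_{t}=\tau_{t}/\kappa_{t}$ has a finite limit.

Now \eqref{eq:fields} gives $E'_{t}=\ell_{t}(S'+b_{t}V'_{t})$, and solving for
$S'$ yields \eqref{eq:meas}. Consequently
\[
 0<R_{t}b_{t}=\nu_{t}=-\E[S'V'_{t}]
 =b_{t}\,\E\Big[\frac{d\ell_{t}}{\lambda+dL}\Big].
\]
This is the spectral formula for $R_{t}$ in \eqref{eq:fp1}. It shows that
$b_{t}>0$, $\ell_{t}>0$ and $R_{t}<1$. Hence $\chi_{t}=(1-R_{t})\ell_{t}$,
$\mhat_{t}=R_{t}/\chi_{t}$ and $a_{t}=\kappa_{t}/(1-R_{t})$ are finite and
positive.

\emph{Step 4: the remaining equations.}
Since $a_{t}>0$, the variable $\mhat_{t}X_{t}+a_{t}U_{t}$ has no atoms. Counting
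the non-zero entries in \eqref{eq:soft} gives $R_{t}=\Prob(|S_{t}|=1)$. Next,
\eqref{eq:inverse} and the Gram condition give
\[
 \|\vm{e}_{t}\|^{2}/n=\|\vm{e}'_{t}\|^{2}/n\to\chi_{t}^{2}(a_{t}^{2}+b_{t}^{2}).
\]
We know that $\vm{e}_{t}\Rightarrow E_{t}$ and $\vm{e}'_{t}\Rightarrow E'_{t}$,
so \eqref{eq:fp2} follows once the squared entries are uniformly integrable.
For $\vm{e}_{t}$, use $|e_{ti}|\le C(|u_{ti}|+1)$. For $\vm{e}'_{t}$, solve
$(\vm{K}+\vm{\Lambda})\vm{e}'=\vm{b}\vm{v}'+\vm{h}+\bar{\vm{f}}$ row by row,
where $\vm{\Lambda}$ and $\vm{b}$ multiply block $t$ by $\Lambda_{t}$ and
$b_{t}$. The inverse matrix is bounded, and so is the coefficient
$\sigma\ell_{t}\sqrt{d_{i}}/(\lambda+d_{i}L)$ of $w_{i}$. Hence
$|e'_{ti}|\le C|w_{i}|+C\sum_{l}(|v'_{li}|+|\bar f_{li}|)$, as required.
Finally, $\xh_{t}-\vm{x}^{0}_{t}$ is within distance two of $\vm{e}_{t}$.
\end{proof}

Since $\Omega_{n}$ is not empty, Lemma~\ref{lem:limit} also proves that a
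positive solution exists.

\subsection{Uniqueness}

\begin{lemma}
\label{lem:unique}
The system \eqref{eq:fp1}--\eqref{eq:fp2} has at most one positive solution.
\end{lemma}

\begin{proof}
Given a solution, complete the two pairs of fields by
$V_{t}=(\Lambda_{t}E_{t}-S_{t})/b_{t}$ and
$U'_{t}=(S'+\mhat_{t}E'_{t})/a_{t}$. The linear map \eqref{eq:inverse} then
sends $(U_{t},V_{t})$ to $(E_{t},S_{t})$ and $(U'_{t},V'_{t})$ to
$(E'_{t},S')$. Gaussian integration by parts and \eqref{eq:fp1} give
$\E[U_{t}S_{t}]=(1-R_{t})a_{t}$ and $\E[V'_{t}S']=-R_{t}b_{t}$, whence
\begin{equation}
 \E[U_{t}V_{t}]=\E[U'_{t}V'_{t}]=0.
 \label{eq:orth}
\end{equation}
By \eqref{eq:fp2}, $V_{t}$ and $U'_{t}$ then have unit second moment.

Take a second solution, marked by tildes, and build both models from the same
$X_{t},d,W$. Let the independent Gaussian pairs $(U_{t},\tilde U_{t})$ and
$(V'_{t},\tilde V'_{t})$ have correlations $\xi_{t}$ and $\zeta_{t}$. The map
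\[
 (\xi_{t},\zeta_{t})_{t}\mapsto
 \big(\E[U'_{t}\tilde U'_{t}],\,\E[V_{t}\tilde V_{t}]\big)_{t}
\]
is continuous and sends $[-1,1]^{2T}$ into itself. Choose a fixed point by
Brouwer's theorem. By \eqref{eq:orth},
$\E[U_{t}\tilde V_{t}]=\xi_{t}\E[\tilde U_{t}\tilde V_{t}]=0$. In the same way
$\E[\tilde U_{t}V_{t}]$, $\E[U'_{t}\tilde V'_{t}]$ and
$\E[\tilde U'_{t}V'_{t}]$ vanish. So $(U_{t},V_{t},\tilde U_{t},\tilde V_{t})$
has the same second moments as its primed counterpart, and the same is true of
$(E_{t},S_{t},\tilde E_{t},\tilde S_{t})$. Since $\partial|\cdot|$ is monotone,
\eqref{eq:scalarKKT} gives
\[
 0\le\sum_{t}\E\big[(E_{t}-\tilde E_{t})(S_{t}-\tilde S_{t})\big]
 =\sum_{t}\E\big[(E'_{t}-\tilde E'_{t})(S'-\tilde S')\big]
 =-\frac{1}{\lambda}\E\Big[d\Big(\sum_{t}(E'_{t}-\tilde E'_{t})\Big)^{2}\Big].
\]
Thus $d\sum_{t}(E'_{t}-\tilde E'_{t})=0$, which means $S'=\tilde S'$. Equality
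of the second moments then gives $S_{t}=\tilde S_{t}$.

The coefficient of $W$ in $S'$ determines $L$, and $\Prob(|S_{t}|=1)$ equals
$R_{t}$. These determine $\ell_{t}$ through \eqref{eq:fp1}, and then
$\mhat_{t}$. The probability $\Prob(|\mhat_{t}X_{t}+a_{t}U_{t}|>1)$ is strictly
increasing in $a_{t}$, so it determines $a_{t}$. Finally, \eqref{eq:fp2}
determines $b_{t}$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:T} and~\ref{prop:rot}}

\emph{Convergence.}
By Lemmas~\ref{lem:limit} and~\ref{lem:unique},
$\|\xh_{t}-\vm{x}^{0}_{t}\|^{2}/n\to\E[E_{t}^{2}]$ uniformly over $\Omega_{n}$
and over all minimizers. The right side of \eqref{eq:l1} has fourth moment at
most $Cn^{4}$. By the Cauchy--Schwarz inequality, $\Omega_{n}^{c}$ contributes
at most $Cne^{-c\sqrt n}$ to the expectation. This proves convergence in mean
for deterministic $\vm{D}$.

The sequence of spectra was arbitrary. Hence the conditional expectation in
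\eqref{eq:Rconv} is uniformly small once $n$ is large, $\max_{i}d_{i}\le n^{3}$
and the spectrum is close enough to $\mu$. Markov's inequality gives
$\Prob(\max_{i}d_{i}>n^{3})\le n^{-2}$, and \eqref{eq:Rconv} follows. By
\eqref{eq:l1} that conditional expectation never exceeds $Cn$, which proves
Remark~\ref{rem:spectrum}.

\emph{The source equations.}
It remains to identify the positive solutions of \eqref{eq:fp1}--\eqref{eq:fp2}
with those in the propositions. Put $\chihat_{t}=a_{t}^{2}$. The variable
$Y=\mhat_{t}X_{t}+a_{t}U_{t}$ is a mixture of centered Gaussians with variances
$\chihat_{t}$ and $\chihat_{t}+\mhat_{t}^{2}$, and
$X_{t}+E_{t}=(Y-\clip Y)/\mhat_{t}$. So $R_{t}=\Prob(|S_{t}|=1)$ is
\eqref{eq:chi}. Integration by parts gives $\E[X_{t}(X_{t}+E_{t})]=m_{t}$. For
$Z\sim\mathcal{N}(0,h)$ we have $\E[(Z-\clip Z)^{2}]=-2r(h)$, so
$\E[(X_{t}+E_{t})^{2}]=Q_{t}$. Therefore $\E[E_{t}^{2}]=\mse_{t}$, and the first
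equation in \eqref{eq:fp2} reads
\begin{equation}
 b_{t}^{2}=\mse_{t}/\chi_{t}^{2}-\chihat_{t}.
 \label{eq:b}
\end{equation}
Given \eqref{eq:params} and \eqref{eq:chi}, the computation behind
\eqref{eq:orth} shows that the right side equals
$\E[(\Lambda_{t}E_{t}-S_{t})^{2}]$. This is positive, since $S_{t}$ is bounded
and $E_{t}$ is not. Thus \eqref{eq:b} merely defines $b_{t}>0$.

\emph{The $T$-orthogonal setup.}
Here $d=1$. The relation $\chi_{t}=1/(\mhat_{t}+\Lambda_{t})$ is the first
equation in \eqref{eq:Teq}. Given this relation, $R_{t}=\ell_{t}/(\lambda+L)$
is equivalent to $\mhat_{t}=1/(\lambda+L-\ell_{t})$. By \eqref{eq:meas}, the
last equation in \eqref{eq:fp2} is
\begin{equation}
 \mse_{t}-\sigma^{2}R_{t}^{2}=\sum_{s}H_{ts}b_{s}^{2},\qquad
 H_{ts}=\Big(\ell_{t}\delta_{ts}-\frac{\ell_{t}\ell_{s}}{\lambda+L}\Big)^{2}
 =\frac{1-2R_{t}}{\Lambda_{t}^{2}}\delta_{ts}
 +\frac{R_{t}R_{s}}{\Lambda_{t}\Lambda_{s}}.
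 \label{eq:H}
\end{equation}
The matrix $\vm{H}$ is the entrywise square of the positive definite matrix
$(\diag(\Lambda_{t})+\vm{1}\vm{1}^{\trans}/\lambda)^{-1}$, so it is positive
definite by the Schur product theorem \cite{HJ}. The Sherman--Morrison formula
shows that $-\vm{H}^{-1}$ is the matrix \eqref{eq:Delta}, whose singularities
are thus removable. Solving \eqref{eq:H} for $b_{t}^{2}$ and inserting
\eqref{eq:b} gives the second equation in \eqref{eq:Teq}.

\emph{The rotationally invariant setup.}
Here $R=\E[d/(d+\lambda\Lambda)]=\alpha(1-\lambda\Lambda G)$, which is the first
equation in \eqref{eq:Req} because $\chi\Lambda=1-R$. Moreover
$E'=(\lambda bV'+\sigma\sqrt d\,W)/(d+\lambda\Lambda)$, so the last equation in
\eqref{eq:fp2} is
\[
 \mse=-b^{2}/\Lambda'+\alpha\sigma^{2}(G-\lambda\Lambda G').
\]
Inserting \eqref{eq:b} gives the second equation in \eqref{eq:Req}. All these
substitutions are reversible, and both propositions follow. \hfill$\square$

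\section{The Volume Integral}
\label{app:volume}

We prove Lemma~\ref{lem:main}. Put $\varepsilon=n^{-9}$, $\delta=n^{-4}$ and
$\vm{K}_{\delta}=\vm{K}+\delta\vm{I}$. Let $\omega$ be the volume of a ball of
radius $\varepsilon$ in $\R^{N}$. For a given label, $\vm{\Lambda}$,
$\vm{\chi}$, $\vm{R}$, $\vm{a}$ and $\vm{b}$ are the diagonal matrices that
multiply block $t$ by the corresponding scalars. There are at most $n^{C}$
labels, and each has $\mhat_{t},\Lambda_{t}\ge1/(3n^{3})$.

\subsection{Existence of Labels}
\label{app:labels}

We claim that every $\gamma\in\Gamma$ with $\|\vm{x}-\vm{x}^{0}\|\le n^{2}+1$
and $\min_{t}\|\vm{s}_{t}\|\ge3/2$ has a fitting label. Consider one block and
omit its index. The support fixes $k$ and $R\in[1/n,1-1/n]$. The top $2\times2$
minor of $[\vm{e}\ \sbar]$ is a monic quadratic in $\iota n^{-15}$, so its
second difference over $\iota=0,1,2$ is $2n^{-30}$. Choose $\iota$ for which the
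minor has absolute value at least $n^{-30}/2$.

The vectors $\sbar+\mhat\vm{e}$ and $\Lambda\vm{e}-\sbar$ are orthogonal when
$z=\chi\|\sbar\|/\|\vm{e}\|$ satisfies
\[
 z^{2}-(1-2R)\frac{\vm{e}\cdot\sbar}{\|\vm{e}\|\|\sbar\|}\,z-R(1-R)=0 .
\]
The left side is non-positive at $\min\{R,1-R\}$ and non-negative at
$\max\{R,1-R\}$. So there is a root in $[1/n,1]$, and it gives
$\chi\in[n^{-C},2n^{2}]$. The two orthogonal vectors have norms at most $n^{C}$.
The product of these norms is $1/\chi$ times the area spanned by $\vm{e}$ and
$\sbar$, hence at least $n^{-C}$. Both norms thus lie in $[n^{-C},n^{C}]$.
Taking $a$ and $b$ to be these norms divided by $\sqrt n$ makes the Gram matrix
of $(\vm{u},\vm{v})$ exactly $n\vm{I}_{2}$. Its derivatives in $(\chi,a,b)$ are
at most $n^{C}$ as long as these parameters change by at most a factor of two.
For a large enough constant $C_{0}$, rounding to the grid gives a fitting
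label.

\subsection{An Optimal Pair Forces a Large Volume}

For $\gamma\in\Gamma$ with support $I$, let
$J(\gamma)=\det(\vm{O}^{\trans}\vm{K}_{\delta}\vm{O})_{II}$. Given an optimal
pair $\hat\gamma$, define
\[
 \Psi(\gamma)=\vm{O}^{\trans}\vm{f}(\gamma)+\delta(\vm{x}-\xh).
\]
On each face of $\Gamma$ this map is affine, with Jacobian $J$. It takes every
value $\vm{\xi}\in\R^{N}$: add $\delta\|\vm{x}-\xh\|^{2}/2-\vm{\xi}\cdot\vm{x}$
to the LASSO cost and minimize. Convexity of the cost gives
$(\vm{O}^{\trans}\vm{f})\cdot(\vm{x}-\xh)\ge0$, so
\[
 \|\vm{f}\|^{2}+\delta^{2}\|\vm{x}-\xh\|^{2}\le\|\Psi\|^{2}.
\]
The image of
$\mathcal{U}=\{\gamma:\|\vm{f}\|\le\varepsilon,\
\|\vm{x}-\xh\|\le\varepsilon/\delta\}$ therefore contains the ball of radius
$\varepsilon$, and
\begin{equation}
 \int_{\mathcal{U}}J\,\dx\gamma\ge\omega .
 \label{eq:ball}
\end{equation}

On $\mathcal{U}$ we have
$\|\vm{s}-\sh\|\le\varepsilon+n^{4}\varepsilon/\delta\le2/n$. Suppose that
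$\hat\gamma$ satisfies the hypotheses of Lemma~\ref{lem:main}. Then every
$\gamma\in\mathcal{U}$ is within distance one of $\hat\gamma$ and has a fitting
label. The shifts change the residual by at most $Cn^{4}n^{-15}\le\varepsilon/n$.
Let $\Gamma_{\theta}$ be the set of points that $\theta$ fits, which does not
depend on $\vm{O}$, and define the event
\[
 \mathcal{B}_{\theta}(\gamma)=\big\{\|\bar{\vm{f}}\|\le(1+1/n)\varepsilon,\
 \dist((\vm{u},\vm{v}'),\G)>1\big\}.
\]
If the conclusion of the lemma fails for $\hat\gamma$, this event occurs for
every $\gamma\in\mathcal{U}$ and every fitting label. By \eqref{eq:ball} and
Markov's inequality, the probability of failure is at most
\begin{equation}
 \frac{1}{\omega}\sum_{\theta}\int_{\Gamma_{\theta}}
 \E\big[J(\gamma)1(\mathcal{B}_{\theta}(\gamma))\big]\,\dx\gamma .
 \label{eq:first}
\end{equation}
In the next two subsections $\theta$ and $\gamma\in\Gamma_{\theta}$ are fixed.
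By \eqref{eq:inverse},
\begin{equation}
 \bar{\vm{f}}=\bar{\vm{f}}(\vm{u}',\vm{v}')
 =(\vm{K}+\vm{\Lambda})\vm{\chi}\vm{a}\,\vm{u}'
 +(\vm{K}\vm{\chi}-\vm{R})\vm{b}\,\vm{v}'-\vm{h},
 \label{eq:affine}
\end{equation}
so $\mathcal{B}_{\theta}(\gamma)$ depends on $\vm{O}$ only through
$(\vm{u}',\vm{v}')$.

\subsection{The Mean Jacobian}

We show that
\begin{equation}
 \E[J\mid\vm{u}',\vm{v}']\le n^{C}\det(\vm{K}+\vm{\Lambda})
 \prod_{t}\Lambda_{t}^{j_{t}-n}\binom{n-2}{j_{t}}^{-1}.
 \label{eq:det}
\end{equation}
Write $\vm{P}|\mathcal{W}$ for the compression of a symmetric matrix $\vm{P}$ to
a subspace $\mathcal{W}$, and put
$\vm{P}=\vm{\Lambda}^{-1/2}\vm{K}_{\delta}\vm{\Lambda}^{-1/2}$. Among the
vectors supported on the support of $\vm{x}_{t}$, choose a subspace
$\mathcal{W}_{t}$ of dimension $j_{t}$ orthogonal to $\vm{u}_{t}$ and
$\vm{v}_{t}$. Let $\mathcal{W}'=\bigoplus_{t}\vm{O}_{t}\mathcal{W}_{t}$. The
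determinant of a positive definite block matrix is at most the product of the
determinants of its diagonal blocks (Fischer's inequality \cite{HJ}). We have
discarded at most $2T$ dimensions and $\|\vm{K}_{\delta}\|\le2n^{4}$, so
\[
 J\le n^{C}\det(\vm{K}_{\delta}|\mathcal{W}')
 =n^{C}\det(\vm{P}|\mathcal{W}')\prod_{t}\Lambda_{t}^{j_{t}} .
\]

Given $(\vm{u}',\vm{v}')$, the spaces $\vm{O}_{t}\mathcal{W}_{t}$ are independent
uniform subspaces of $\mathcal{V}_{t}=\{\vm{u}'_{t},\vm{v}'_{t}\}^{\perp}$. Each
can be generated by drawing a Haar orthonormal basis of $\mathcal{V}_{t}$ and
keeping a uniformly chosen set of $j_{t}$ basis vectors. Given the bases,
$\det(\vm{P}|\mathcal{W}')$ is chosen uniformly from
$\prod_{t}\binom{n-2}{j_{t}}$ principal minors of $\vm{P}|\mathcal{V}$, where
$\mathcal{V}=\bigoplus_{t}\mathcal{V}_{t}$. All principal minors are
non-negative, and their sum is
\[
 \det(\vm{I}+\vm{P}|\mathcal{V})\le\det(\vm{I}+\vm{P})
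 =\det(\vm{K}_{\delta}+\vm{\Lambda})\prod_{t}\Lambda_{t}^{-n},
\]
where the inequality follows from eigenvalue interlacing. Finally,
$\delta\le3\Lambda_{t}/n$ gives
$\det(\vm{K}_{\delta}+\vm{\Lambda})\le e^{3T}\det(\vm{K}+\vm{\Lambda})$. This
proves \eqref{eq:det}.

\subsection{Replacing the Rotated Fields by Gaussian Vectors}

Let $\vm{g},\vm{z}\in\R^{N}$ be independent standard Gaussian vectors. The
Gram--Schmidt procedure writes $[\vm{g}_{t}\ \vm{z}_{t}]$ as a uniform
orthonormal $2$-frame times an independent triangular matrix. The three entries
of the latter are independent. The diagonal ones have chi distributions with
$n$ and $n-1$ degrees of freedom, and the third is standard Gaussian. Their
joint density is at least $c$ within distance one of $\sqrt n\,\vm{I}_{2}$.

The matrix $[\vm{u}'_{t}\ \vm{v}'_{t}]$ is likewise a uniform frame times a
triangular matrix. This one is deterministic, and it equals
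$\sqrt n\,\vm{I}_{2}+O(n^{-1/2})$ because the label fits. Couple the two by
using the same frames. For $\eta\le1/n$, there is then an event of probability
at least $c\eta^{3T}$, independent of $(\vm{u}',\vm{v}')$, on which
$(\vm{g},\vm{z})$ is within distance $\eta$ of $(\vm{u}',\vm{v}')$.

The linear part of \eqref{eq:affine} has norm at most $n^{C}$. We can thus take
$\eta=n^{-C}$ so small that this event and $\mathcal{B}_{\theta}(\gamma)$
together imply
\[
 \|\bar{\vm{f}}(\vm{g},\vm{z})\|\le(1+2/n)\varepsilon,\qquad
 (\vm{u},\vm{z})\notin\G,\qquad \varphi(\vm{g})\le2\varphi(\vm{u}).
\]
The last inequality uses $\|\vm{u}'\|=\|\vm{u}\|\le\sqrt{2N}$. For fixed
$\vm{z}$, the first inequality confines $\vm{g}$ to an ellipsoid of volume
$(1+2/n)^{N}\omega/\det((\vm{K}+\vm{\Lambda})\vm{\chi}\vm{a})$. Integrating over
$\vm{g}$ first, we obtain
\begin{equation}
 \Prob(\mathcal{B}_{\theta}(\gamma))\le
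 \frac{n^{C}\omega}{\det(\vm{K}+\vm{\Lambda})\prod_{t}(\chi_{t}a_{t})^{n}}\;
 \varphi(\vm{u})\int1\big((\vm{u},\vm{z})\notin\G\big)\varphi(\vm{z})\,\dx\vm{z}.
 \label{eq:prob}
\end{equation}

\subsection{Cancellation}

For a fixed label the map $\gamma\mapsto\vm{u}$ is injective, since
$s+\mhat_{t}x$ increases strictly along the graph of $\partial|\cdot|$. On
$\Gamma_{\theta}$ it satisfies
$\dx\gamma=\prod_{t}a_{t}^{n}\mhat_{t}^{-k_{t}}\,\dx\vm{u}$. Multiply
\eqref{eq:det} by \eqref{eq:prob} and integrate. The determinants and the powers
of $a_{t}$ cancel, and the term of \eqref{eq:first} that belongs to $\theta$ is
at most
\[
 n^{C}p\prod_{t}
 \frac{\Lambda_{t}^{j_{t}-n}}{\binom{n-2}{j_{t}}\chi_{t}^{n}\mhat_{t}^{k_{t}}}
 =n^{C}p\prod_{t}
 \frac{\mhat_{t}^{\,j_{t}-k_{t}}}
 {\binom{n-2}{j_{t}}R_{t}^{j_{t}}(1-R_{t})^{n-j_{t}}}.
\]
Each numerator is at most $(3n^{3})^{2}$. Since $j+1=nR$ is the mode of the
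binomial law with parameters $n$ and $R$, each denominator satisfies
\[
 \binom{n-2}{j}R^{j}(1-R)^{n-j}
 \ge\frac{1}{n^{2}}\binom{n}{j+1}R^{j+1}(1-R)^{n-j-1}
 \ge\frac{1}{n^{2}(n+1)} .
\]
Summing over the at most $n^{C}$ labels bounds \eqref{eq:first} by $n^{C}p$.
This proves Lemma~\ref{lem:main}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Tibshirani}
R.~Tibshirani, ``Regression shrinkage and selection via the lasso,''
\emph{J. Roy. Statist. Soc. Ser. B}, vol.~58, no.~1, pp. 267--288, 1996.

\bibitem{VKC}
M.~Vehkaper\"a, Y.~Kabashima, and S.~Chatterjee, ``Analysis of regularized LS
reconstruction and random matrix ensembles in compressed sensing,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016, arXiv:1312.0256.

\bibitem{RFG}
S.~Rangan, A.~K. Fletcher, and V.~K. Goyal, ``Asymptotic analysis of MAP
estimation via the replica method and applications to compressed sensing,''
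\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp. 1902--1923, 2012.

\bibitem{Tulino}
A.~M. Tulino, G.~Caire, S.~Verd\'u, and S.~Shamai, ``Support recovery with
sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~7, pp. 4243--4271, 2013.

\bibitem{Wen}
C.-K. Wen, J.~Zhang, K.-K. Wong, J.-C. Chen, and C.~Yuen, ``On sparse vector
recovery performance in structurally orthogonal matrices via LASSO,''
arXiv:1410.7295, 2014.

\bibitem{BM}
M.~Bayati and A.~Montanari, ``The LASSO risk for Gaussian matrices,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012, arXiv:1008.2581.

\bibitem{TOH}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``Regularized linear regression: A
precise analysis of the estimation error,'' in \emph{Proc. Conf. Learning
Theory}, 2015.

\bibitem{MM}
L.~Miolane and A.~Montanari, ``The distribution of the Lasso: Uniform control
over sparse balls and adaptive parameter tuning,'' \emph{Ann. Statist.},
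vol.~49, no.~4, 2021, arXiv:1811.01212.

\bibitem{TH}
C.~Thrampoulidis and B.~Hassibi, ``Isotropically random orthogonal matrices:
Performance of LASSO and minimum conic singular values,'' in \emph{Proc. IEEE
Int. Symp. Inf. Theory}, 2015, pp. 556--560.

\bibitem{VAMP}
S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message
passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, 2019.

\bibitem{GAK}
C.~Gerbelot, A.~Abbara, and F.~Krzakala, ``Asymptotic errors for convex
penalized linear regression beyond Gaussian matrices,'' arXiv:2002.04372, 2020.

\bibitem{LS}
Y.~Li and P.~Sur, ``Spectrum-aware debiasing: A modern inference framework with
applications to principal components regression,'' arXiv:2309.07810, 2023.

\bibitem{TYR}
B.~Tan, A.~Yang, and C.~Rush, ``Spectral dependence of convex regularization:
Fundamental limits under right-rotationally invariant designs,''
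arXiv:2608.07432, 2026.

\bibitem{Zhou}
Q.~Zhou, ``Monte Carlo simulation for Lasso-type problems by estimator
augmentation,'' \emph{J. Amer. Statist. Assoc.}, vol.~109, pp. 1495--1516, 2014.

\bibitem{Tian}
X.~Tian Harris, S.~Panigrahi, J.~Markovic, N.~Bi, and J.~Taylor, ``Selective
sampling after solving a convex problem,'' arXiv:1609.05609, 2016.

\bibitem{AMS}
K.~Asgari, A.~Montanari, and B.~Saeed, ``Local minima of the empirical risk in
high dimension: General theorems and convex examples,'' arXiv:2502.01953, 2025.

\bibitem{PP}
G.~Parisi and M.~Potters, ``Mean-field equations for spin models with
orthogonal interaction matrices,'' \emph{J. Phys. A}, vol.~28, 1995,
arXiv:cond-mat/9503009.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Finite free convolutions of
polynomials,'' \emph{Probab. Theory Related Fields}, vol.~182, 2022.

\bibitem{OW}
M.~Opper and O.~Winther, ``Expectation consistent approximate inference,''
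\emph{J. Mach. Learn. Res.}, vol.~6, 2005.

\bibitem{GZ}
A.~Guionnet and O.~Zeitouni, ``Concentration of the spectral measure for large
matrices,'' \emph{Electron. Commun. Probab.}, vol.~5, 2000.

\bibitem{McD}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in
Combinatorics}. Cambridge University Press, 1989.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2013.

\end{thebibliography}

\end{document}
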